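# An Exponential Gap between Undirected and Directed Graphs in the Sample Complexity of Quantized Self-triggered Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many samples each of $N$ first-order agents needs in order to reduce the disagreement to a fraction $\varepsilon$ of a known initial bound. The agents have labels, a common clock, and private randomness. They know $N$ but not the graph, exchange no messages, and observe only relative states through zooming quantizers with an odd number $R\ge3$ of levels. On connected undirected graphs, the optimal worst-case expected number of samples is $\Theta(\log N+\log(1/\varepsilon)/\log R)$. On acyclic directed graphs with a spanning tree, the dependence on $N$ is still polylogarithmic. On general directed graphs with a spanning tree, every protocol needs $\Omega(N^{1/240}/\log R)$ samples in the worst case, even if each agent senses at most two others, and polynomially many samples suffice.

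## 1. Introduction

Consensus is a basic task of multi-agent systems, and sensing is often one of its main costs. Self-triggered control reduces this cost by letting each agent decide, when it takes a sample, how long its sensor can stay off; see [7, 9] and the survey [15]. Sensors also have finite resolution. The zooming technique of [5] overcomes this limitation, and it was applied to consensus with absolute states in [12].

Wakaiki [16] combined self-triggered sampling with finite-level zooming quantization of *relative* states on undirected graphs. That paper gives a sufficient condition for consensus which trades accuracy against sampling frequency. It also examines the dependence on the network size and proposes directed graphs for future work. These results lead to a question about all protocols: how many samples of a given accuracy does consensus require?

We study this question for agents that have labels, a common clock, and private randomness, and that know the network size $N$ and a bound $E_0$ on the initial disagreement. The graph is unknown, and the $R$-level sensors are the only source of information. The cost is the largest number of samples taken by an agent before the disagreement stays below $\varepsilon E_0$. We take its expectation for the worst graph and initial state. Let $R\ge3$ be odd, let $0<\varepsilon\le1/4$, and put
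$$\Lambda:=\frac{\log(1/\varepsilon)}{\log R}.$$
We prove three results.

1. On directed graphs with a spanning tree, every protocol has cost $\Omega(N^{1/240}/\log R+\Lambda)$, even with unlimited time and computation. Cost $O(N\log N+\Lambda)$ is achievable. The lower bound is our main result.

2. On connected undirected graphs, the optimal cost is $\Theta(\log N+\Lambda)$. It is attained by a protocol that converges exponentially to the exact average and has any prescribed minimum inter-event time.

3. On acyclic directed graphs with a spanning tree, the optimal cost is $O(\log^5N+\Lambda)$.

Thus three levels and polylogarithmically many samples suffice when sensing is mutual, and also when there are no cycles. When one-way sensing and cycles are both allowed, the number of samples times the number of bits per reading must grow polynomially in $N$.

Our cost is the communication cost of De Persis and Frasca [7, Proposition 1], who bound it for one protocol by a multiple of the inverse square of their tolerance. On a path, the decay rate and the minimum inter-event time guaranteed in [16] are both $O(N^{-2})$. The number of samples certified there is therefore at least of order $N^4\log(1/\varepsilon)$. The agents in [16] need no labels, but they receive messages between samples, which our model excludes. Table 1 compares the results.

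| | Graphs | Messages | Upper bound | Lower bound |
|---|---|---|---|---|
| [16] | Undirected | Yes | At least of order $N^4$ on paths | None |
| This paper | Undirected | No | $O(\log N)$ | $\Omega(\log N)$ |
| This paper | Acyclic | No | $O(\log^5N)$ | $\Omega(\log N)$ |
| This paper | Directed | No | $O(N\log N)$ | $\Omega(N^{1/240})$ |

*Table 1. Samples per agent for fixed $R$ and $\varepsilon$.*

The closest results outside control theory concern processors that sleep to save energy. On two-way links, broadcast and spanning trees take $\Theta(\log N)$ awake rounds [2, 3, 6]; see [2, 10] for further lower bounds in that model. Our logarithmic lower bound adapts the interval argument of [2, 6]. Our undirected protocol uses their idea of merging clusters at random, but it needs only a constant number of bits per merge. We know of no earlier polynomial lower bound for randomized protocols on collision-free one-way links with unlimited time.

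The main lower bound has to deal with two obstacles:

- an agent can encode arbitrary data in its motion; and
- data return around cycles, so what an agent observes is not independent of its own place in the graph.

We construct a ring of many wide layers. In each layer, every private link is hidden among links to a small shared pool, a device known from lower bounds for matching [1]. The ring is too long for the returning data to expose the pool of a typical layer. Such a layer then erases almost everything that arrives over private links. An exponential-moment inequality shows that the same happens on a path that winds alongside the ring. Sampling times on successive windings are therefore almost independent, and the leader's state cannot travel along the path.

Section 2 describes the model, and Section 3 collects preliminary lemmas. Section 4 proves the lower bounds. Section 5 constructs the protocols, and Section 6 concludes.

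*Notation:* Logarithms are natural. The constants in $O(\cdot)$ and $\Omega(\cdot)$, and the constant $c>0$, are universal. We write $\log^+x:=\max\{\log x,0\}$, $I(\cdot\,;\cdot)$ for mutual information, and $\|\cdot\|_{\rm TV}$ for total variation distance. For a distribution $q$, a Markov kernel $\pi$, and a function $g$ on a finite set, $qg$ and $\pi g$ are the usual matrix products.

## 2. System Model

### 2.1. Multi-agent system

Let $N\ge2$. The agent with label $i\in\{1,\dots,N\}$ obeys
$$\dot x_i(t)=u_i(t),\qquad x_i(0)=x_{i0}\in\mathbb R .$$
We call $x_i(t)-x_{i0}$ its *displacement*. The network is a simple directed graph $G$. An arc $(j,i)$ means that $i$ senses $j$, and then $j$ is a *neighbor* of $i$. The set $\mathcal N_i$ of neighbors has an arbitrary order, which is part of $G$. The graph is *undirected* if the reverse of every arc is an arc.

**Assumption 2.1.** The graph has a spanning tree, i.e., some agent has a directed path to every agent.

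**Assumption 2.2.** For all $i$, we have $|x_{i0}-\frac1N\sum_jx_{j0}|\le E_0$.

**Assumption 2.3.** Each agent knows $N$, $E_0$, the time, its own label, and the number of its neighbors. It is not told the labels of its neighbors or which agents sense it.

### 2.2. Quantization scheme

Let $R=2R_0+1\ge3$. For a range $E>0$, let $Q_{E,R}[z]$ be the point of $\{2pE/R:p\in\mathbb Z,\ |p|\le R_0\}$ nearest to $z$, with ties resolved toward zero. This is the quantizer of [16], extended by saturation. It satisfies
$$|z-Q_{E,R}[z]|\le E/R\qquad\text{if }|z|\le E. \tag{2.1}$$
When agent $i$ takes a *sample* at time $t$, it obtains one *reading* for each $j\in\mathcal N_i$, namely the index $p$ of $Q_{E,R}[x_i(t)-x_j(t)]$.

### 2.3. Triggering mechanism

Each agent has an independent random seed. At time zero and after each sample, a *protocol* chooses the agent's next sampling time (possibly $\infty$), the next range, and the input signal until that time. These choices are measurable functions of the agent's initial knowledge, seed, and past readings. Bounded time intervals contain only finitely many samples.

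Fix $0<\varepsilon\le1/4$ and define the settling time
$$T_\varepsilon:=\inf\{T\ge0:\ |x_i(t)-x_j(t)|\le\varepsilon E_0\text{ for all }i,j\text{ and all }t\ge T\}.$$

**Definition 2.4.** The *cost* of a run is the largest number of samples that an agent takes in $[0,T_\varepsilon)$. It is $\infty$ if $T_\varepsilon=\infty$. The *worst-case cost* of a protocol on a class of graphs is the supremum of the expected cost over the class and over the initial states satisfying Assumption 2.2.

As in [16], consensus is *exponential with decay rate* $\omega$ if $|x_i(t)-x_j(t)|\le C_0E_0e^{-\omega t}$ for all $i,j,t$, where $C_0$ is independent of $E_0$.

## 3. Preliminaries

### 3.1. Basic properties of sampling times

Let $\mathcal D$ be a set of agents. A *chain* from $\mathcal D$ consists of agents $v_0\in\mathcal D$ and $v_1,\dots,v_n\notin\mathcal D$ with $v_{l-1}\in\mathcal N_{v_l}$, together with sampling times $t_1<\dots<t_n$ of $v_1,\dots,v_n$. It *reaches* $v_n$ at time $t_n$. For $v\notin\mathcal D$, let $\theta_{\mathcal D}(v)\in[0,\infty]$ be the first time at which $v$ is reached.

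**Lemma 3.1.** *Consider two runs of a protocol, possibly on different graphs. Suppose that every agent outside $\mathcal D$ has the same label, seed, ordered neighbors, and initial states relative to its neighbors in both runs. Then, for $v\notin\mathcal D$, the time $\theta_{\mathcal D}(v)$ is the same in both runs, and so are the sampling times and the displacement of $v$ on $[0,\theta_{\mathcal D}(v)]$.*

*Proof.* Go through the sampling times of both runs in increasing order. Suppose that the same agents have been reached before $t$, and that every other agent outside $\mathcal D$ has had the same readings. Such an agent has the same displacement up to $t$, and it samples at $t$ in both runs or in neither.

Suppose that it samples. If one of its neighbors is in $\mathcal D$ or was reached before $t$, then it is reached at $t$ in both runs. Otherwise its relative states at $t$ agree, and so do its readings. ∎

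The *$K$-truncated protocol* is obtained by letting each agent stop sampling and moving when its $(K+1)$-th sample is due.

**Lemma 3.2.** *Consider two runs that differ only in the initial state. Let $\mathcal D$ contain every agent whose initial states relative to its neighbors differ. Let $v,v'\notin\mathcal D$ be such that $x_{v0}-x_{v'0}$ differs by $E_0$ between the runs. If both costs are at most $K$, then $v$ or $v'$ is reached from $\mathcal D$ under the $K$-truncated protocol, for either initial state.*

*Proof.* Let $T$ be the larger settling time. Both runs satisfy $|x_v(T)-x_{v'}(T)|\le E_0/4$. Hence the displacement of $v$ or $v'$ at $T$ differs between the runs. By Lemma 3.1, this agent is reached before $T$. The run with settling time $T$ coincides with its truncation before $T$. Lemma 3.1, applied to the truncated protocol, gives the claim for the other initial state. ∎

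### 3.2. An information inequality

The next lemma combines the bounded differences method [14] with the mutual information bound of [17].

**Lemma 3.3.** *Let $U=(U_1,\dots,U_n)$ and $V$ take finitely many values, with $U_1,\dots,U_n$ independent. Let $U'$ be a copy of $U$ independent of $V$. If changing one coordinate of $u$ changes $\phi(u,v)$ by at most $b$, then*
$$\mathbb E\,\phi(U,V)\le\mathbb E\,\phi(U',V)+b\sqrt{n\,I(U;V)/2}.$$

*Proof.* Put $\psi(u,v):=\phi(u,v)-\mathbb E\phi(U',v)$. Bounded differences give $\log\mathbb Ee^{\lambda\psi(U',V)}\le\lambda^2nb^2/8$ for $\lambda>0$. The variational formula for relative entropy then yields $\lambda\,\mathbb E\psi(U,V)\le I(U;V)+\lambda^2nb^2/8$. Optimize over $\lambda$. ∎

## 4. Consensus Analysis

We first construct a random graph and then prove three estimates for it, which lead to the main theorem. Put
$$B:=\lfloor N^{1/240}\rfloor,\qquad K:=\Big\lfloor\frac{B}{3\log R}\Big\rfloor,$$
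$$\Delta:=B^7,\quad \ell:=B^{24},\quad s:=B^{84},\quad w:=B^{87},\quad m:=B^3,\quad M:=3B .$$
In Sections 4.1–4.4, $N$ exceeds a sufficiently large universal constant. In particular, $\log N\le B/3$.

### 4.1. A random directed graph

The graph $G_0$ has a distinguished vertex, called the *hub*, and the following parts. All random choices are uniform and independent.

*Units.* A unit is a copy of a fixed full binary tree with $\Delta+1$ leaves. Each inner vertex senses its two children, and the top vertex is the *head*. Leaf $0$ senses the hub. Each of the leaves $1,\dots,\Delta$ senses the head of another unit. These $\Delta$ heads, which need not be distinct, are the *inputs* of the unit.

*Ring.* There is a unit $(j,a)$ for each layer $j\in\mathbb Z/\ell\mathbb Z$ and each $a\in\{1,\dots,w\}$. Choose $P_j(1),\dots,P_j(s)\in\{1,\dots,w\}$ at random. The *pool* of layer $j$ is the list of the heads of the units $(j-1,P_j(i))$, $1\le i\le s$.

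To *attach a unit to layer $j$* with a given predecessor unit, choose one of its $\Delta$ input positions at random and put the head of the predecessor there. Every other input is a random entry of the pool of layer $j$. The unit $(j,a)$ is attached to layer $j$ with predecessor $(j-1,a)$.

*Strands.* For each layer $k$ and each $b\in\{1,\dots,m\}$, the strand $(k,b)$ consists of new units numbered $0,\dots,M\ell$. All inputs of unit $0$ are random entries of the pool of layer $k$. For $i\ge1$, unit $i$ is attached to layer $k+i$ with predecessor unit $i-1$. The last heads of the $\ell m$ strands are the leaves of a further full binary tree, whose inner vertices sense their children. Its top vertex is the hub.

*Other vertices.* The parts above have at most $4B^{118}$ vertices. One further vertex $r$, the *leader*, is isolated. All remaining vertices sense only the hub.

Let $G_{k,b}$ be obtained from $G_0$ by redirecting leaf $1$ of unit $0$ of strand $(k,b)$ so that it senses $r$. In $G_{k,b}$, there is a path from $r$ to the hub. The hub has a path to every head, and so $r$ has a path to every vertex. Thus $G_{k,b}$ satisfies Assumption 2.1, and every vertex has at most two neighbors.

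Fix a protocol and a seed for each label. Until Section 4.4, assign independent uniform labels to the vertices; vertices with equal labels use the same rule and seed. Run the $K$-truncated protocol on $G_0$ with all initial states equal to zero.

The *transcript* of a head or of the hub consists of its label and its at most $2K$ readings, padded with zeros. It determines all sampling times and the whole trajectory of that vertex. Transcripts lie in a set $\Sigma$ with
$$\log|\Sigma|=\log N+2K\log R\le B .$$

Let $z$ be the transcript of the hub and $Y_j(a)$ that of the head of $(j,a)$. Put $\Theta_j(i):=Y_{j-1}(P_j(i))$. Let $\eta_j(a)$ consist of the labels, the predecessor position, and the pool indices chosen for the unit $(j,a)$, and put $\xi_j:=(P_j,\eta_j)$. Running a single unit against prescribed trajectories defines a function $f$ such that
$$Y_j(a)=f\big(z,\Theta_j,Y_{j-1}(a),\eta_j(a)\big). \tag{4.1}$$

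For given $z$ and $\Theta_j$, let $\pi_j(y,\cdot)$ be the distribution of $f(z,\Theta_j,y,\eta)$ for a fresh random $\eta$. Define
$$q_j:=\frac1s\sum_{i=1}^s\pi_j(\Theta_j(i),\cdot),\qquad h_j(y):=\|\pi_j(y,\cdot)-q_j\|_{\rm TV},$$
$$\tilde q_j:=(1-e^{-B})q_j+e^{-B}\,\mathrm{Unif}(\Sigma).$$
All these objects are functions of $(z,\Theta_j)$. The distribution $q_j$ describes the head of a unit whose inputs all come from the pool. The number $h_j(y)$ measures how much a unit retains of a predecessor with transcript $y$.

### 4.2. Loss of information in a typical layer

Define
$$\bar h_k:=\frac1w\sum_ah_k(Y_{k-1}(a)),\qquad J_k:=\frac1w\sum_a\log^+\frac{\pi_k(Y_{k-1}(a),Y_k(a))}{\tilde q_k(Y_k(a))}.$$

**Lemma 4.1.** *We have $\frac1\ell\sum_k\mathbb E(\bar h_k+J_k)=O(B^{-2})$.*

*Proof.* Put $I_k:=I(\xi_k;z,Y_{k-1})$ for $k=1,\dots,\ell$. By (4.1), $Y_{k-1}$ is a function of $z,Y_0,\xi_1,\dots,\xi_{k-1}$. Since the $\xi_j$ are independent,
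$$\sum_{k=1}^\ell I_k\le\sum_{k=1}^\ell I(\xi_k;z,Y_0\mid\xi_1,\dots,\xi_{k-1})\le(w+1)B. \tag{4.2}$$
The average of $I_k$ is therefore at most $2B^{64}$.

Next, fix arbitrary values of $z$ and $\Theta_k$, and feed a unit with $\Delta$ independent pool entries. By independence, the mutual informations between the individual input transcripts and the head's transcript sum to at most $B$. The predecessor position is uniform, so convexity and Pinsker's inequality give
$$\frac1s\sum_ih_k(\Theta_k(i))\le\sqrt{B/\Delta}=B^{-3}. \tag{4.3}$$

Now fix $z$ and $Y_{k-1}$, and regard $\bar h_k$ as a function of $P_k$. A unit uses a given pool index with probability at most $\Delta/s$. Changing one entry of $P_k$ therefore changes every value of $h_k$ by at most $2\Delta/s$.

Suppose that $P_k$ and $a$ are drawn afresh. As in [4], replace $P_k(1)$ by $a$. This changes $h_k(Y_{k-1}(a))$ by at most $2\Delta/s$, and its argument becomes the first pool entry. By symmetry and (4.3), the mean of $\bar h_k$ under a fresh $P_k$ is at most $B^{-3}+2\Delta/s$. Lemma 3.3 with $U=P_k$ and $V=(z,Y_{k-1})$ gives
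$$\mathbb E\bar h_k\le B^{-3}+2\Delta/s+\Delta\sqrt{2I_k/s}. \tag{4.4}$$

Since $\tilde q_k\ge e^{-2B}$, each $\log^+$ term in $J_k$ lies in $[0,2B]$. For $x\ge1$, we have $\log x\le(1+\log x)(1-1/x)$. Hence, for every $y$,
$$\sum_{y'}\pi_k(y,y')\log^+\frac{\pi_k(y,y')}{\tilde q_k(y')}\le(2B+1)\|\pi_k(y,\cdot)-\tilde q_k\|_{\rm TV}\le(2B+1)\big(h_k(y)+e^{-B}\big).$$
By (4.1), $J_k$ is a function of $U=\eta_k$ and $V=(z,Y_{k-1},P_k)$, and $I(U;V)\le I_k$. Lemma 3.3 with $b=2B/w$ gives
$$\mathbb EJ_k\le(2B+1)(\mathbb E\bar h_k+e^{-B})+B\sqrt{2I_k/w}. \tag{4.5}$$

Average over $k$, using (4.2) and the concavity of the square root. The right side of (4.4) averages to $O(B^{-3})$, and that of (4.5) to $O(B^{-2})$. ∎

### 4.3. From the ring to the strands

Define
$$\rho_k:=q_k\,\pi_{k+1}\cdots\pi_{k+\ell-1}\,h_k .$$
This is the mean of $h_k$ at the end of one winding of fresh units, started from $q_k$. Fresh units are not sensed by the ring, whereas ring units may be. The next lemma compares the two despite this feedback.

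**Lemma 4.2.** *For every $k$, we have $\mathbb E\rho_k\le2\,\mathbb E(\bar h_k+J_k)+O(B^{-2})$.*

*Proof.* Shift the layer indices so that $k=0$. Put $\delta:=B^{-26}$ and $n:=B/\delta^2=B^{53}$.

*Step 1: a short description of one winding.* A *configuration* $v$ specifies the labels of a unit, its predecessor position, and the transcripts of its other inputs. There are at most $e^{4\Delta B}$ configurations. Together with $z$, a configuration defines a map $F_v:\Sigma\to\Sigma$ from the predecessor's transcript to the head's transcript. The value $\pi_jg(y)$ is the mean of $g(F_v(y))$ under a distribution of $v$ that does not depend on $y$.

Set $g_{\ell-1}:=h_0$. For $j=\ell-1,\dots,1$, choose configurations $v_{j1},\dots,v_{jn}$ such that $g_{j-1}:=\frac1n\sum_ig_j\circ F_{v_{ji}}$ satisfies
$$\|g_{j-1}-\pi_jg_j\|_\infty\le\delta. \tag{4.6}$$
They exist by Hoeffding's inequality, because $g_j$ takes values in $[0,1]$ and $2|\Sigma|e^{-2n\delta^2}<1$. Take the first valid choice in a fixed order.

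Call $S:=(z,\Theta_0,(v_{ji}))$ the *sketch*. It determines $\pi_0$, $\tilde q_0$, and all $g_j$. The number of possible sketches is at most $e^H$, where
$$H:=(s+1)B+4\ell n\Delta B=O(wB^{-2}).$$

*Step 2: an exponential moment.* Define
$$W:=\prod_{a=1}^w\frac{\tilde q_0(Y_0(a))}{\pi_0(Y_{\ell-1}(a),Y_0(a))}\cdot\frac{2-h_0(Y_{\ell-1}(a))}{2-\tilde q_0g_0}.$$
The denominators are positive, since every value of $\eta$ has positive probability. We claim that, for each possible sketch $\sigma$,
$$\mathbb E\big[W\mathbf 1_{\{S=\sigma\}}\big]\le(1+\delta)^{w\ell}. \tag{4.7}$$

Fix $\sigma$. Then $z,\Theta_0,\pi_0,\tilde q_0$, and the $g_j$ are constants. For $y\in\Sigma^w$, cut the ring open: set $Y_0^y:=y$ and compute $Y_1^y,\dots,Y_{\ell-1}^y$ from (4.1), using the constant $z$ and the random $\xi_1,\dots,\xi_{\ell-1}$. Let $\pi_j^y$ be the resulting kernels. Let $A_j^y$ be the event that (4.6) holds with $\pi_j^y$, and put $A^y:=\bigcap_{j=1}^{\ell-1}A_j^y$.

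On the event $\{S=\sigma,\ Y_0=y\}$, we have $Y_j=Y_j^y$ for $j<\ell$, the event $A^y$ occurs, and
$$f\big(z,\Theta_0,Y_{\ell-1}^y(a),\eta_0(a)\big)=y(a)\quad\text{for all }a .$$
Given $\xi_1,\dots,\xi_{\ell-1}$, the last condition has probability $\prod_a\pi_0(Y^y_{\ell-1}(a),y(a))$. This cancels the first denominator in $W$. Therefore
$$\mathbb E\big[W\mathbf 1_{\{S=\sigma\}}\big]\le\sum_y\frac{\prod_a\tilde q_0(y(a))}{(2-\tilde q_0g_0)^w}\;\mathbb E\Big[\mathbf 1_{A^y}\prod_a\big(2-g_{\ell-1}(Y^y_{\ell-1}(a))\big)\Big]. \tag{4.8}$$

Condition on $\xi_1,\dots,\xi_{j-1}$ and $P_j$. These determine $A_1^y,\dots,A_j^y$, and the $Y_j^y(a)$ are conditionally independent. On $A_j^y$, the conditional mean of $\prod_a(2-g_j(Y_j^y(a)))$ is
$$\prod_a\big(2-\pi_j^yg_j(Y^y_{j-1}(a))\big)\le(1+\delta)^w\prod_a\big(2-g_{j-1}(Y^y_{j-1}(a))\big).$$
Apply this for $j=\ell-1,\dots,1$, dropping $A_j^y$ after each use. The expectation on the right of (4.8) is then at most $(1+\delta)^{w\ell}\prod_a(2-g_0(y(a)))$. Summing over $y$ proves (4.7).

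*Step 3: conclusion.* Summing (4.7) over $\sigma$ and applying Jensen's inequality gives $\mathbb E\log W\le H+w\ell\delta$. For $h,x\in[0,1]$, we have $\log\frac{2-h}{2-x}\ge\frac x2-h$. Hence
$$\frac1w\log W\ge\frac{\tilde q_0g_0}{2}-\bar h_0-J_0 .$$
Moreover, (4.6) gives $\rho_0\le\tilde q_0g_0+e^{-B}+\ell\delta$. Since $H/w=O(B^{-2})$ and $\ell\delta=B^{-2}$, the lemma follows. ∎

Call a strand *open* if the heads of its units $\ell,2\ell,\dots,M\ell$ have sampling times $t_1<t_2<\dots<t_M$, respectively.

**Lemma 4.3.** *A uniformly chosen strand is open with probability $O(1/B)$.*

*Proof.* Fix $k$, and put $V:=(z,\xi_1,\dots,\xi_\ell)$. Ring vertices sense only ring vertices and the hub. Hence $V$ determines the run of the ring, and thus all $\Theta_j$.

Let $U_b$ consist of the labels and wiring of strand $(k,b)$. The fraction of open strands among $(k,1),\dots,(k,m)$ is a function of $U=(U_1,\dots,U_m)$ and $V$. Since $U$ is independent of the $\xi_j$, we have $I(U;V)\le\log|\Sigma|\le B$. By Lemma 3.3, replacing $U$ by an independent copy costs at most $\sqrt{B/(2m)}\le1/B$.

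After this replacement, and given $V$, the head transcripts of a strand form a Markov chain. Its initial distribution is $q_k$, and its kernels are $\pi_{k+1},\pi_{k+2},\dots$. The kernel $\Pi:=\pi_{k+1}\cdots\pi_{k+\ell}$ of one winding satisfies, by convexity,
$$\sum_yq_k(y)\,\|\Pi(y,\cdot)-q_k\|_{\rm TV}\le\rho_k .$$
Couple the chain with independent draws from $q_k$, one winding at a time. The transcripts at units $\ell,\dots,M\ell$ agree with these draws except with probability $M\rho_k$.

Consider $M$ independent draws from $q_k$. There are at most $K^M$ ways to select one sampling time from each. For each selection, at most one order of the draws makes the times strictly increasing. All $M!$ orders are equally likely, and $K\le M/6$. So increasing times exist with probability at most $K^M/M!\le2^{-M}$.

A random strand starting at layer $k$ is therefore open with probability at most $1/B+M\,\mathbb E\rho_k+2^{-M}$. Average over $k$ and apply Lemmas 4.1 and 4.2. ∎

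### 4.4. Main result

**Theorem 4.4.** *There is a universal constant $N_0$ such that the following holds for all $N\ge N_0$, all odd $R\ge3$, and all $0<\varepsilon\le1/4$. For every protocol as in Section 2, there are a graph satisfying Assumption 2.1, in which each agent has at most two neighbors, and an initial state satisfying Assumption 2.2 for which the expected cost is at least*
$$\frac{\lfloor N^{1/240}\rfloor}{12\log R}.$$

*Proof.* Draw $G_0$, a uniform strand $(k,b)$, and a uniform bijection between labels and vertices, all independently of the seeds.

Whether a strand is open depends only on the wiring and on the labels of at most $4B^{118}$ vertices. Independent labels on these vertices are distinct with probability at least $1-8B^{236}/N\ge1-8B^{-4}$. Conditioned on being distinct, they are distributed as under the bijection. By Lemma 4.3, for every value of the seeds, strand $(k,b)$ is open with probability at most $1/2$ once $N$ is large.

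Consider the two runs on $G_{k,b}$ in which $x_{r0}\in\{0,E_0\}$ and all other initial states are zero. Both satisfy Assumption 2.2. Let $\mathcal D$ consist of the redirected leaf, and suppose that both costs are at most $K$.

The leader senses nobody and cannot be reached. Lemma 3.2 therefore shows that the hub is reached from $\mathcal D$ under the truncated protocol. By Lemma 3.1, the same holds on $G_0$. Each vertex of the strand is sensed by exactly one vertex, so the chain passes through all heads of the strand in order. Hence the strand is open.

The two costs thus sum to at least $K+1$ with probability at least $1/2$. For some labeled graph and one of the two initial states, the expected cost is at least $(K+1)/4\ge B/(12\log R)$. ∎

**Remark 4.5.** The proof fixes all seeds, so it also covers shared randomness. It uses only two properties of a reading. A reading has at most $R$ values, and it is determined by the time, the relative state, and the earlier data of the two agents. The theorem therefore remains true if each sample retrieves an arbitrary $R$-valued message from each neighbor, provided that the neighbor does not learn of the sample.

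### 4.5. Lower bounds on paths

The following bound applies to all three classes of graphs. It is proved in Appendix A.

**Proposition 4.6.** *For all $N\ge2$, odd $R\ge3$, and $0<\varepsilon\le1/4$, every protocol has worst-case cost at least $c(\log N+\Lambda)$ on undirected paths, and also on directed paths.*

**Remark 4.7.** Suppose that sampling times depend only on labels and seeds, as in periodic sampling. On a randomly labeled undirected path, a chain from the middle edge to an end involves at least $n:=\lfloor N/2\rfloor-1$ consecutive agents. Let each agent have at most $n/6$ samples. The counting argument in Lemma 4.3 shows that such a chain exists with probability at most $2\cdot2^{-n}$. Shifting one half of the initial state by $E_0$ and applying Lemma 3.2 gives cost $\Omega(N)$. The logarithmic bound below therefore requires adaptive sampling.

## 5. Computation of Sampling Times

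Each of our protocols first builds a spanning tree and then zooms in along it. Fix $\tau_{\min}>0$ and divide time into slots of this length. Inputs are constant on slots, and samples are taken only at slot boundaries. All inter-event times are then at least $\tau_{\min}$.

### 5.1. Signaling by motion

Communication by motion is a known idea; see, e.g., [8]. Suppose that the agents have base positions that differ by at most a commonly known $D$. To *show* a digit $\sigma_i\in\{0,\dots,R_0\}$, agent $i$ moves to its base position plus $3D\sigma_i$. With the range $E=3DR/2$, the quantizer has step $3D$, and the reading for neighbor $j$ is exactly $\sigma_i-\sigma_j$.

One sample thus reveals the digits of all neighbors, while showing digits costs no samples. During the construction of the tree, the base positions are the initial states, $D=2E_0$, and only bits are shown.

If the agents hold integer *keys* from a commonly known range, they can perform a *sweep*. One time window is reserved for each key, in increasing or decreasing order. An agent shows its current word in every window, reads only in the window of its own key, and then updates its word. A sweep with $b$-bit words costs each agent $b$ samples.

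### 5.2. Consensus along a spanning tree

**Lemma 5.1.** *Suppose that, at a commonly known time, all agents are at their initial states and know their parent and depth in a spanning tree. Then they can achieve exponential consensus with decay rate at least $c\log R/(N\tau_{\min})$ and additional cost $O(\log N+\Lambda)$. If the graph is undirected and the agents know their children, the limit can be made the initial average.*

*Proof.* Let $\nu\ge2$ be the least integer with $R^\nu\ge16N^2$. We proceed in epochs. An epoch starts with a known bound $D$ on the disagreement, initially $2E_0$.

For $d=1,\dots,N-1$ in turn, the agents of depth $d$ perform $\nu$ steps while the others rest. In step $l=0,\dots,\nu-1$, such an agent samples with range $2DR^{-l}$. It then moves by minus its quantized state relative to its parent. Other readings are ignored.

By induction on $d$, an agent of depth $d$ ends within $2dDR^{-\nu}\le D$ of the root. Indeed, it starts within $2D$ of its parent, and by (2.1) each step divides this bound by $R$. At the end of the epoch, the disagreement is at most
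$$4NDR^{-\nu}\le D':=DR^{-\nu/2},$$
and during the epoch it is $O(D)$.

In the undirected case, we also restore the average. The movement of each agent in the epoch is $4DR^{-\nu}$ times an integer of absolute value at most $R^\nu$. Sums of these integers have $O(\nu)$ digits in base $R_0+1$. With depths as keys, one sweep adds them up at the root, and another distributes the total. These sweeps use the bound $D'$, so their excursions are at most $3D'R_0=O(D)$. All agents then move by minus the mean movement.

An epoch lasts $O(N\nu)$ slots, costs $O(\nu)$ samples, and contracts $D$ by $R^{-\nu/2}$. Since $\nu=O(\log N)$, the claims follow. ∎

We will use the following *completion step*. Suppose that a partial tree is given, whose root has a path to every agent. For $N$ rounds, its members show their depths. Every other agent reads in each round until it sees a member, and then joins as a child of that member. This always produces a spanning tree. It costs $O(N\log N)$ samples, and none if the tree was already spanning.

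### 5.3. Undirected graphs

The agents first learn the labels of their neighbors with $O(\log N)$ samples. From then on, each window is divided into $N$ parts, and agent $i$ reads in part $i$. An agent can thus show different bits to different neighbors at no extra cost.

After $k$ phases, the agents form a forest of rooted trees. Each agent knows its parent, its children, and a key $\kappa\in\{0,\dots,3^k-1\}$ that exceeds the key of its parent. Increasing sweeps carry data down the trees, and decreasing sweeps carry data up. Initially every agent is a root with key $0$.

**Algorithm 5.2** (Phase $k+1$).

**Step 1.** Each root chooses red or blue with a fair coin and sends the color down its tree.

**Step 2.** All agents read the colors of their neighbors. A red agent with a blue neighbor is a *candidate*.

**Step 3.** An upward sweep tells each agent which of its children have a candidate in their subtrees.

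**Step 4.** In each tree with a candidate, a downward sweep selects a path from the root to one candidate $v$. It tells each member that the tree will merge and whether that member lies on the path.

**Step 5.** Agent $v$ takes a blue neighbor as its parent and informs it. The path is reversed. In the merging tree, a key $\kappa$ becomes $2\cdot3^k-1-\kappa$ on the path and $2\cdot3^k+\kappa$ off the path. All other keys are unchanged.

The unchanged keys, the new keys on the path, and the new keys off the path lie in three consecutive intervals of length $3^k$. The order is reversed exactly on the path. Hence keys still increase from parent to child. A phase costs $O(1)$ samples.

If there are at least two trees, each has an adjacent tree, and it merges with probability at least $1/4$. The expected number of trees in excess of one therefore shrinks by a factor $3/4$ per phase. After $\lceil7\log N\rceil$ phases, a single tree remains with probability at least $1-1/N$.

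A constant number of further sweeps identify the tree containing agent $1$ and compute its depths. We apply the completion step to this tree, and each agent then informs its parent. The expected total cost is $O(\log N)$.

### 5.4. Acyclic graphs

Call an arc $(u,v)$ *forward* if $u$ has a smaller key than $v$. Initially all keys are zero. We make all arcs forward by combining the random radii of [13] with a pivot argument of the kind used in [11]. Put
$$L:=\lceil8\log(4N)\rceil,\qquad\beta:=\frac1{8L},\qquad\bar r:=\Big\lceil\frac1\beta\log\frac N\beta\Big\rceil .$$

**Algorithm 5.3** (One phase).

**Step 0.** Give forward arcs length $0$ and the other arcs length $1$. Set $F:=G$, and write $d$ for directed distance in the current $F$. Perform Steps 1–3 a total of $L$ times.

**Step 1.** Each agent $p$ draws a rank uniformly from $\{1,\dots,2N\}$, with ties broken by labels. It also draws an integer radius $r_p\le\bar r$ with $\mathbb P(r_p\ge r)=(1-\beta)^r$ for $0\le r\le\bar r$. We say that $p$ *covers* $v$ if $d(p,v)\le r_p$.

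**Step 2.** Each agent $v$ finds the agent $p(v)$ of least rank that covers it. Its *tag* is $(p(v),\mathbf 1_{\{p(v)\ne v\}})$. Tags are ordered by decreasing rank of $p(v)$, and then by the second entry.

**Step 3.** Delete from $F$ the arcs whose ends have different tags.

**Step 4.** After the $L$ repetitions, the new key of $v$ is its sequence of tags followed by its old key, in lexicographic order.

An agent learns the lengths of its incoming arcs in one sweep, in which everybody shows whether it has already read. For Step 2, each agent stores the least ranked agent it has heard of, and we count $r=\bar r,\dots,0$. At count $r$, the agents with radius $r$ enter themselves. A sweep then propagates minima along the forward arcs of $F$. If $r>0$, one simultaneous reading propagates them across one arbitrary arc of $F$. Words have $O(\log N)$ bits, so a phase costs $O(L\bar r\log N)=O(\log^4N)$ samples.

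**Lemma 5.4.** *On an acyclic graph, a phase keeps all forward arcs forward. It makes each other arc forward with probability at least $1/2$.*

*Proof.* Consider one repetition and an arc $(u,v)$ of $F$. If $p(u)$ covers $v$, the tag of $u$ is at most that of $v$. Here we use that $p(u)=v$ is impossible in an acyclic graph. This applies to every forward arc, which proves the first claim.

For an arc of length $1$, the tag of $u$ can exceed that of $v$ only if $r_{p(u)}=d(p(u),u)$. Reveal the radii in order of rank. The geometric distribution is memoryless, and some radius equals $\bar r$ with probability at most $N(1-\beta)^{\bar r}\le\beta$. So the equality has probability at most $2\beta$. Over all repetitions, the arc is deleted with the tags in the wrong order with probability at most $2\beta L=1/4$.

It remains to bound the probability that the arc is never deleted. It is deleted at the latest when $p(v)=v$. Until then, let $\psi_p$ be the probability that $p$ covers $v$ given the current $F$, and put $Z:=\sum_p\psi_p\in[1,N]$. Afterwards put $Z:=0$.

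Among $n$ covering agents, a given one has the least rank with probability at least $1/n-1/(2N)\ge1/(2n)$. Jensen's inequality gives
$$\mathbb P(p(v)=p)\ge\frac{\psi_p}{2(1+Z)}\ge\frac{\psi_p}{4Z}.$$
If $p(v)=p\ne v$, only proper descendants of $p$ can share the tag of $v$. The weights of all other agents drop to zero, and no weight increases. Two agents cannot be proper descendants of each other. The expected decrease of $Z$ is therefore at least $\frac1{4Z}\cdot\frac{Z^2}2=\frac Z8$. After $L$ repetitions, $Z\ne0$ has probability at most $N(7/8)^L\le1/4$. ∎

After $\lceil3\log_2N\rceil$ phases, all arcs are forward with probability at least $1-1/N$. The unique agent without neighbors takes depth zero. In one more sweep, each agent that sees a neighbor with a depth joins as its child. This spans the graph if all arcs are forward. We finish with the completion step. The expected total cost is $O(\log^5N)$.

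### 5.5. General graphs and the resulting bounds

On a general graph, $N$ rounds of reading give each agent $v$ the least label $\mu(v)$ among the agents that have a path to $v$, including $v$ itself. An agent marks itself if a neighbor has a different value of $\mu$. Another $N$ rounds propagate the marks along the arcs.

Let $p$ be the least label among the agents that have a path to every agent. An agent $v$ stays unmarked exactly when $\mu$ is constant on $v$ and its ancestors, that is, when $\mu(v)=p$. Hence $p$ recognizes itself as the only unmarked agent $v$ with $\mu(v)=v$. The completion step started from $p$ gives a spanning tree. The total cost is $O(N\log N)$.

Combining the three constructions with Lemma 5.1 proves the following theorem.

**Theorem 5.5.** *Suppose that Assumptions 2.1–2.3 hold. Let $R\ge3$ be odd and let $\tau_{\min}>0$. For each class below, there is a protocol whose worst-case cost, for all $0<\varepsilon\le1/4$, is*

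a) *$O(\log N+\Lambda)$ on undirected graphs;*

b) *$O(\log^5N+\Lambda)$ on acyclic graphs;*

c) *$O(N\log N+\Lambda)$ on all directed graphs.*

*For every value of the seeds, the inter-event times are at least $\tau_{\min}$, and consensus is exponential with decay rate at least $c\log R/(N\tau_{\min})$. In case* a), *the limit is the average of the initial states.*

**Remark 5.6.** These protocols save samples at the expense of time. Building the tree takes $O(N^9)$ slots in case a) and $e^{O(\log^3N)}$ slots in case b), and this delay enters the constant $C_0$. The protocols also rely on an exact common clock and on the absence of disturbances.

## 6. Conclusion

We have bounded the number of quantized relative state samples needed for consensus by labeled, synchronized agents that exchange no messages and do not know the graph. For fixed $R$ and $\varepsilon$, the optimal worst-case number is logarithmic in $N$ on undirected graphs, polylogarithmic on acyclic graphs, and polynomial on general directed graphs. The exponent $1/240$ has not been optimized, and the correct exponent remains open. So do the exact order for acyclic graphs and the effect of clock drift.

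## Appendix A: Proof of Proposition 4.6

Fix the seeds. Directed paths run from left to right, and on undirected paths the left neighbor is listed first.

*Dependence on $\varepsilon$.* Let the last agent start at a uniform point $\alpha\in[-E_0,E_0]$, and let the others start at zero. Under the $K$-truncated protocol, all readings are determined by the at most $2K$ readings taken on the last edge.

Suppose that $\alpha$ and $\alpha'$ give the same readings and that both have cost at most $K$. The planned $(K+1)$-th sampling times agree in the two runs, and none precedes the larger settling time. At that time the displacements agree, so $|\alpha-\alpha'|\le2\varepsilon E_0$.

The cost is therefore at most $K$ with probability at most $\varepsilon R^{2K}$. Taking $K=\lfloor\frac12\log_R\frac1{2\varepsilon}\rfloor$ gives expected cost at least $(K+1)/2\ge\max\{1/2,\Lambda/8\}$. This also settles the case of bounded $N$.

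*Dependence on $N$.* We adapt [2, Lemma 1] and [6, Theorem 1]. Put $K:=\lfloor\frac13\log_{10}N\rfloor$. Run the $K$-truncated protocol from the zero state with independent uniform labels.

Let $\mathcal I$ be an interval of the path that contains neither end. Call $v\in\mathcal I$ *$k$-sheltered* if its $(k+1)$-th sampling time, possibly $\infty$, is at most $\theta_{\mathcal I^c}(v)$. Call $\mathcal I$ *$k$-good* if it has such a vertex. In that case, let $t(\mathcal I)$ be the $(k+1)$-th sampling time of the leftmost one. By Lemma 3.1, goodness and $t(\mathcal I)$ depend only on the labels in $\mathcal I$. They are independent and identically distributed over disjoint intervals of equal length.

We claim that an interval of length $10^k$ is $k$-good with probability at least $19/20$. This is clear for $k=0$. For the induction step, split an interval of length $10^{k+1}$ into ten equal parts. At least six are $k$-good, except with probability at most $\binom{10}5 20^{-5}$.

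Order the values $t(\cdot)$ of the first six good parts, breaking ties at random. Only $2^5$ of the $6!$ orders are unimodal. In every other order, there are sheltered vertices $v_1,v_2,v_3$, from left to right, such that the $(k+1)$-th sample of $v_2$ is no later than those of $v_1$ and $v_3$. A chain from outside the large interval to $v_2$ passes through $v_1$ or $v_3$, no earlier than the $(k+1)$-th sample of that vertex. It arrives at $v_2$ strictly later. Hence $v_2$ is $(k+1)$-sheltered. Since $\binom{10}5 20^{-5}+2^5/6!<1/20$, the claim follows.

Take one interval of length $10^K$ in each half of the path, away from the ends and the middle edge. Their labels are distinct with probability at least $1-2N^{-1/3}$. For large $N$, both intervals are therefore $K$-good with probability at least $1/2$, also under a uniform bijective labeling. Their $K$-sheltered vertices are never reached from the middle edge.

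Apply Lemma 3.2 to the zero state and to the state that equals $E_0$ on the right half and zero elsewhere. With probability at least $1/2$, one of the two costs exceeds $K$. Averaging over the seeds gives worst-case cost at least $(K+1)/4$. ∎
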